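# Extremal inputs for Probability Box propagation through convex neural networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sampling-based verification with probability boxes (p-boxes) propagates a finite selection of input distributions. Selections that cover a non-parametric p-box are exponentially large, while parametric ones can miss the worst case.

In this work we ask which distributions actually have to be propagated. We consider $n$ independent Gaussian p-boxes with half-widths $w_1,\dots,w_n$, $\|w\|_2\le1$, and any property whose set of safe inputs is convex. We prove that the exact probability bounds are attained, up to $O(\|w\|_\infty\log 2n)$, by a one-parameter family for each input: the Gaussian is pushed towards a point or away from it. For accuracies $\varepsilon$ above this error, about $\|w\|_2/\varepsilon$ distributions per input suffice, whatever the size or Lipschitz constant of the network, and this order is optimal. We derive a verifier that is polynomial in $n$ at fixed accuracy. We also determine the worst-case conservatism of Dempster-Shafer propagation: the exact interval has width $O(\|w\|_2)$, whereas the propagated one can have width of order $\|w\|_{4/3}$.

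**Keywords:** Probability boxes · Neural network verification · Log-concavity.

## 1 Introduction

A p-box [8] is the set of all distributions whose cumulative distribution function (CDF) lies between two given ones. When the inputs of a neural network are described by p-boxes, the probability of a safety property ranges over an interval. Set-based methods, such as the zonotopic Dempster-Shafer (DSZ) propagation of [11] and the later work [15] on dependent inputs, enclose this interval from outside. Chwiałkowski, Goubault and Putot [4] approach it from inside, by sampling from a covering of each p-box.

Several difficulties are left open in [4]. Coverings of non-parametric p-boxes are too large to use, so the experiments only vary the mean of a Gaussian. The cost is exponential in the number of inputs, and the resulting probability bounds carry no guarantee. The gap with DSZ propagation therefore cannot be attributed to either method. The authors suggest propagating only extremal distributions, provided these can be predicted.

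For a single input, Utkin and Destercke [17] showed that the expectation of a unimodal function is extremised by CDFs which switch once between the two boundaries. For several independent inputs this fails, even for convex events (Section 5). The reason is that a p-box contains discrete distributions, and averaging over them destroys unimodality in the remaining inputs. It is also known that set-based propagation can be strictly conservative for independent inputs [5,9].

In this work we show that, for Gaussian p-boxes and convex safe sets, single-switch distributions remain extremal up to a total error comparable, within a logarithm, to the width of *one* p-box. The errors of the $n$ inputs do not accumulate. The non-parametric problem thus becomes a parametric one, with a different family from the one sampled in [4]. We use this to compute the probability bounds in polynomial time at fixed accuracy.

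Additionally, we prove that the exact interval has width $O(\|w\|_2)$. Ball's bound on the Gaussian perimeter of convex sets [2] only gives $O(n^{1/4}\|w\|_2)$. Ling [12] and Zhilova [18] recently removed this factor from the Berry-Esseen theorem, but their bounds concern sums of many small independent vectors and are trivial for a general member of a p-box. We show that set-based propagation does lose the factor $n^{1/4}$.

The results are theoretical, and informative when the uncertainty is spread over many inputs. They apply to input convex networks [1], but not to general networks such as those of ACAS Xu.

### 1.1 Notation

- $C$ and $c$ are positive absolute constants that may change from line to line, and $\asymp$ means equality up to such factors.
- $G$ and $\mathbf G$ are a standard Gaussian variable and vector. Their law is $\gamma$. The density and CDF of $G$ are $\varphi$ and $\Phi$.
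- A law $\mu$ on $\mathbb R$ is identified with its CDF $F_\mu$. The product of laws $\mu_1,\dots,\mu_n$ is written $\mu$.
- $\omega(t)=e^{-t^2/3}$ and $\psi_\kappa(t)=\varphi(t)e^{\kappa|t|}$. For $\kappa\le1$ we have $\psi_\kappa\le2\omega$.

## 2 Problem Statement

We consider a ReLU network $f$ with $n$ independent inputs and a property $Af(\mathbf x)\le v$. We assume that the *safe set* $S=\{\mathbf x: Af(\mathbf x)\le v\}$ is convex. This holds when the components of $Af$ are convex functions.

**Definition 1 (Gaussian p-box).** *For $w_i>0$, the p-box $\mathcal X_i$ consists of all CDFs $F$ with $\Phi(t-w_i)\le F(t)\le\Phi(t+w_i)$ for every $t$.*

After rescaling the inputs, these are the p-boxes of the experiments in [4], read non-parametrically. By the quantile coupling, $\mathcal X_i$ is the set of laws of variables $X$ with $|X-G|\le w_i$. Since $\varphi(t+y)\le\psi_{|y|}(t)$, each $F\in\mathcal X_i$ satisfies

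$$|F(t+x)-\Phi(t+x)|\le w_i\,\psi_{w_i+|x|}(t)\qquad\text{for all }t,x.\tag{1}$$

The exact probability bounds are $lb=\inf\mu(S)$ and $ub=\sup\mu(S)$, taken over all $\mu_i\in\mathcal X_i$. We address three problems:

**P1** Find few distributions in each $\mathcal X_i$, independent of $f$, whose products nearly attain $lb$ and $ub$.

**P2** Approximate $lb$ and $ub$ without enumerating all these products.

**P3** Compare $[lb,ub]$ with the best interval that set-based propagation can return.

## 3 Preliminaries

### 3.1 Pinched and opened distributions

**Definition 2.** *Let $a\in[-\infty,\infty]$. The distribution of $\mathcal X_i$* pinched *at $a$ is the law of the point of $[G-w_i,G+w_i]$ nearest to $a$. The distribution* opened *at $a$ is the law of $G+w_i\operatorname{sign}(G-a)$.*

These are the two shapes found in [17]. The pinched CDF equals $\Phi(t-w_i)$ for $t<a$ and $\Phi(t+w_i)$ for $t\ge a$. The opened CDF passes from the upper boundary to the lower one along a horizontal segment.

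For $k\ge1$, let $\mathcal P_i^k$ and $\mathcal O_i^k$ be the sets of distributions pinched, respectively opened, at the $k+1$ points $2\Phi^{-1}(j/k)$, $j=0,\dots,k$.

### 3.2 Profiles and slopes

**Definition 3 (Profile).** *A* profile *is a log-concave function $g:\mathbb R\to[0,1]$ which is positive exactly on a bounded open interval, possibly empty. Its* mass *and* deficit *are*

$$p=\int g\,d\gamma,\qquad D=\sqrt p-\int\sqrt g\,d\gamma\ \ge0.$$

*It is* wide *if $g\varphi\le3p^{3/4}$ everywhere, and* narrow *otherwise.*

If $g$ is a profile, so is $\sqrt g$. Marginals of log-concave functions are log-concave [16]. Hence a bounded open convex set $K$ has one profile per coordinate: $g_i(t)$ is the Gaussian measure of the section of $K$ at $x_i=t$.

**Definition 4 (Slope).** *A* slope *is a non-increasing function $q$ with $\|q\|_\omega:=\int|q|\,\omega\,dt<\infty$. We write $\langle q,\mu-\nu\rangle=-\int q\,(F_\mu-F_\nu)\,dt$.*

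By monotonicity, $|q|\ge|q(t)|$ on $[t-1,t]$ or on $[t,t+1]$, so

$$|q(t)|\le\|q\|_\omega\,e^{(|t|+1)^2/3}.\tag{2}$$

Suppose $|F_\mu-F_\nu|\le h$ for a continuous $h\le C\omega$. Integration by parts gives, for every profile $g$ and slope $q$ (including $q=0$),

$$\Big|\int g\,d(\mu-\nu)-\langle q,\mu-\nu\rangle\Big|\le\int h\,|dg-q\,dt|.\tag{3}$$

Here $dg$ is the distributional derivative. Its possible atoms at the ends of the support are harmless, because $h$ also bounds the left limits of $F_\mu-F_\nu$.

## 4 Main theoretical result

**Theorem 1.** *Let $S$ be convex, $\|w\|_2\le1$ and $k\ge1$. Then both*

$$ub-\max_{\mu_i\in\mathcal P_i^k}\mu(S)\qquad\text{and}\qquad\min_{\mu_i\in\mathcal O_i^k}\mu(S)-lb$$

*lie between $0$ and $C\big(\|w\|_2/k+\|w\|_\infty\log2n\big)$.*

The proof replaces the inputs one at a time, as in Lindeberg's method. Wide profiles are almost concave, and concavity, unlike unimodality, survives averaging over the other inputs. The errors are controlled by the deficits, whose sum telescopes. We state the required lemmas here and prove them in Appendix A.

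**Lemma 1 (Few narrow profiles).** *A bounded open convex set has at most three narrow profiles.*

**Lemma 2 (Wide profiles are almost concave).** *Let $g$ be a wide profile.*

*(a) $\int\omega\,|d\sqrt g|\le C\sqrt D$.*

*(b) There is a slope $q_g$ with $|q_g(t)|\le2(1+|t|)$ and $\|q_g\|_\omega\le C\sqrt D$ such that, for $R\ge2$ and $0\le\kappa\le1/R$,*

$$\int\psi_\kappa\,|dg-q_g\,dt|\le C\big(RD+\omega(R)\big).$$

**Lemma 3 (Smoothing).** *Let $\mu_i\in\mathcal X_i$ and $10w_i\le r\le1/10$. There is a law $\nu_i$ with a density, the $r$-smoothing of $\mu_i$, such that for all slopes $q$*

$$|F_{\nu_i}-\Phi|\le4w_i\varphi,\qquad\Big|\frac{d\nu_i}{d\gamma}-1\Big|\le\frac{4w_i}r,\qquad|\langle q,\mu_i-\nu_i\rangle|\le Cw_ir\|q\|_\omega.$$

**Lemma 4 (Concave objectives).** *Let $w_i\le1$, $\mu_i\in\mathcal X_i$, and let $q$ be a slope. There are $P\in\mathcal P_i^k$ and $O\in\mathcal O_i^k$ such that $\langle q,\mu_i-P\rangle$ and $\langle q,O-\mu_i\rangle$ are at most $Cw_i\|q\|_\omega/k$.*

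**Lemma 5 (Replacement).** *Let $\|w\|_2\le1$ and $\sigma\in\{-1,1\}$. For each $i$, let $\nu_i\ge\gamma/2$ be a law with $|F_{\nu_i}-\Phi|\le4w_i\varphi$, let $\mathcal F_i\subset\mathcal X_i$ be finite, and let $\zeta_i\ge0$. Suppose that for every slope $q$ some $\mu_i\in\mathcal F_i$ satisfies $\sigma\langle q,\mu_i-\nu_i\rangle\ge-\zeta_i\|q\|_\omega$. Then for every closed convex set $S$ there are $\mu_i\in\mathcal F_i$ with*

$$\sigma\big(\mu(S)-\nu(S)\big)\ge-C\big(\|\zeta\|_2+\|w\|_\infty\log2n\big).$$

*Proof (of Theorem 1).* The differences are non-negative because $\mathcal P_i^k,\mathcal O_i^k\subset\mathcal X_i$. For the upper estimate we may assume $\|w\|_\infty\le1/100$.

Take any $\mu_i\in\mathcal X_i$, with $r_i$-smoothings $\nu_i$. Apply Lemma 5 with $\mathcal F_i=\{\mu_i\}$, $\zeta_i=Cw_ir_i$ and both signs. It gives

$$|\mu(S)-\nu(S)|\le C\big(\max_ir_i+\|w\|_\infty\log2n\big).\tag{4}$$

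Now choose $r_i=10w_i$. By Lemmas 3 and 4, the hypothesis of Lemma 5 also holds for $\mathcal F_i=\mathcal P_i^k$, $\sigma=1$ and $\zeta_i=C(w_i/k+w_i^2)$. Here $\|\zeta\|_2\le C(\|w\|_2/k+\|w\|_\infty)$. Together with (4), this provides $\hat\mu_i\in\mathcal P_i^k$ with

$$\hat\mu(S)\ge\mu(S)-C\big(\|w\|_2/k+\|w\|_\infty\log2n\big).$$

Taking the supremum over $\mu$ proves the claim for $ub$. For $lb$, use $\mathcal O_i^k$ and $\sigma=-1$. □

## 5 Sharpness

No other selection of distributions improves the rate $\|w\|_2/k$, and varying only the mean does not converge to the right value.

**Proposition 1.** *Fix $\rho\in(0,1]$ and $k\ge1$. Let $w_i=\rho/\sqrt n$, with $n$ large enough.*

*(a) For any selection of $k$ distributions in each $\mathcal X_i$, there are a convex network with one hidden layer and a property for which all their products satisfy $\mu(S)\le ub-c\rho/k$.*

*(b) For some such network and property, all products of Gaussians $\mathcal N(m_i,1)$, $|m_i|\le w_i$, satisfy $\mu(S)\le ub-c\rho$.*

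*Proof.* Write $\underline F,\overline F$ for the boundaries of $\mathcal X_i$. If $X$ has CDF $F\in\mathcal X_i$, then $\mathbb E|X-a|$ exceeds its value under the distribution pinched at $a$ by

$$\ell_F(a)=\int_{-\infty}^a(F-\underline F)+\int_a^\infty(\overline F-F).$$

For $0\le a<a'\le1$ we get $\ell_F(a)+\ell_F(a')\ge\int_a^{a'}(\overline F-\underline F)\ge2cw_i(a'-a)$. So each $F$ has $\ell_F<cw_i/k$ at no more than one of the $k+1$ points $j/k$. At one of these points, $a_i$, all $k$ selected distributions have $\ell_F\ge cw_i/k$.

Let $f(\mathbf x)=\sum_i|x_i-a_i|$ and $S=\{f\le v\}$, where $v$ is the mean of $f$ when input $i$ is pinched at $a_i$. For large $n$ the summands have variances $\asymp1$ and bounded third moments, uniformly over the p-boxes. The Berry-Esseen theorem gives $ub\ge1/2-C/\sqrt n$. For the selected products it gives $\mu(S)\le\Phi(-c\rho/k)+C/\sqrt n$, which proves (a).

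For (b), take $a_i=0$. Each of the Gaussians has $\ell_F(0)\ge\mathbb E\min(|G|,w_i)\ge cw_i$, and the same argument applies. □

**The term $\|w\|_\infty$ is needed.** Let $n=2$, $w_1=w_2$ be small, and $S=\{x_1=x_2\}$. Rounding $G$ to the lattice $2w_1\mathbb Z$ gives a member of the p-box, and shows that $ub\ge cw_1$. A pinched distribution has at most one atom, of mass at most $w_1$, so pinched inputs give at most $w_1^2$.

**Convexity is needed.** For $n=1$, any finite part of this lattice is the safe set of a ReLU network. Then $ub$ can be arbitrarily close to $1$, while pinched inputs give at most $w_1$.

## 6 Property verification

By Theorem 1, the algorithm of [4] comes with a guarantee when it is run on $\mathcal P_i^k$ and $\mathcal O_i^k$. It would still propagate $2(k+1)^n$ input vectors. We now prune them by a low-rank argument in the spirit of [10,6]. Arithmetic operations, one-dimensional sampling, and evaluations of $f$, $\varphi$, $\Phi$ and $\Phi^{-1}$ have unit cost.

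**Theorem 2.** *Fix $\varepsilon\in(0,1)$. Let $S$ be convex, $\|w\|_2\le1$ and $\|w\|_\infty\log2n\le c\varepsilon$. A randomised algorithm that uses $f$ as a black box returns $lb$ and $ub$ within $\varepsilon$, with probability at least $0.9$, in time polynomial in $n$. The degree of the polynomial depends on $\varepsilon$.*

*Proof.* We treat $ub$; for $lb$, use opened distributions. Take $k=\lceil C/\varepsilon\rceil\ge10$ so that the errors in Theorem 1, and in (4) with $r_i=1/k$, are at most $\varepsilon/10$.

*Encoding.* The $1/k$-smoothing of the $j$-th member of $\mathcal P_i^k$ has density $1+w_i\chi_{ij}$ with respect to $\gamma$, where $\chi_{ij}$ is centred and $|\chi_{ij}|\le4k$. Encode a choice of one member per input by $z\in\mathbb R^{n(k+1)}$, with $z_{ij}=w_i$ if input $i$ uses member $j$ and $z_{ij}=0$ otherwise. Then $\|z\|_2\le1$. By (4), the probability of $S$ under this choice is within $\varepsilon/10$ of

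$$\Pi(z)=\mathbb E\Big[\mathbf 1_S(\mathbf G)\prod_i\Big(1+\sum_jz_{ij}\chi_{ij}(G_i)\Big)\Big].$$

*A matrix controlling $\Pi$.* Let $\xi$ have independent entries, uniform on $\{-\lambda,\lambda\}$ with $\lambda=1/(16k^2)$. Put $\Gamma=\mathbb E\,\nabla\Pi(\xi)\nabla\Pi(\xi)^T$.

Given $\xi$, the functions $\rho_i=1+\sum_j\xi_{ij}\chi_{ij}\ge1/2$ are densities with respect to $\gamma$. If $\mathbf Y$ has independent coordinates with these densities, then

$$\partial_{ij}\Pi(\xi)=\mathbb E\big[\mathbf 1_S(\mathbf Y)\,\chi_{ij}(Y_i)/\rho_i(Y_i)\mid\xi\big].$$

For fixed $j$, the ratios are independent, centred and bounded by $8k$. Bessel's inequality gives $\operatorname{tr}\Gamma\le128k^3$. Using two copies of $\mathbf Y$, each entry of $\Gamma$ is the mean of a bounded variable that costs two evaluations of $f$.

Any polynomial $P$ that is affine in each variable satisfies $P(z)=\mathbb E[P(\xi)\prod_{i,j}(1+z_{ij}\xi_{ij}/\lambda^2)]$. By Cauchy-Schwarz, $P(z)^2\le e^{1/\lambda^2}\mathbb EP(\xi)^2$ on the unit ball. Applying this to the directional derivatives of $\Pi$ yields, for $z,z'$ in that ball,

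$$|\Pi(z)-\Pi(z')|^2\le e^{1/\lambda^2}\,(z-z')^T\Gamma(z-z').\tag{5}$$

*Reducing the dimension.* For fixed $\delta\in(0,1)$, polynomially many samples give a symmetric $\hat\Gamma$ with $\|\hat\Gamma-\Gamma\|_{op}\le\delta^2$, with probability $0.99$. Let $U$ be the orthogonal projection onto its eigenvectors with eigenvalue above $2\delta^2$. By Weyl's inequality, its rank $d$ is at most $128k^3/\delta^2$.

If $\|U(z-z')\|_2\le\delta$, the quadratic form in (5) is at most $Ck^3\delta^2$. We choose $\delta$, depending only on $\varepsilon$, so that this implies $|\Pi(z)-\Pi(z')|\le\varepsilon/10$.

*Pruning.* Partition the unit ball of the range of $U$ into at most $(Cn\sqrt d/\delta)^d$ cells of diameter $\delta/n$. Process the inputs in order, encoding partial choices with zeros for the unprocessed inputs. At each step, extend every stored partial choice in all $k+1$ ways, and keep one choice per cell containing $Uz$.

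By induction, every full choice $z$ has a surviving $z'$ with $\|U(z-z')\|_2\le\delta$. Estimate $\mu(S)$ within $\varepsilon/10$ for all survivors by sampling, and return the largest estimate. Hoeffding's inequality and a union bound show that this takes polynomial time and succeeds with probability $0.99$. The total error is at most $\varepsilon/2$. □

## 7 Conservatism of set-based propagation

Let $B=\prod_i[-w_i,w_i]$. The belief and plausibility of $S$ are

$$Bel=\mathbb P(\mathbf G+B\subset S),\qquad Pl=\mathbb P\big((\mathbf G+B)\cap S\ne\emptyset\big).$$

A Dempster-Shafer discretisation of the inputs replaces $\mathbf G+B$ by a focal box containing it. Methods such as DSZ propagation then add up the masses of the boxes that they certify as safe, or as unsafe. Their interval contains $[Bel,Pl]$, however fine the discretisation and however precise the abstract domain.

**Theorem 3.** *(a) For every $w$, with suprema over all networks and properties with a convex safe set,*

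$$\sup\,(ub-lb)\asymp\min(1,\|w\|_2),\qquad\sup\,(Pl-Bel)\asymp\min(1,\|w\|_{4/3}).$$

*(b) There is $\beta>0$ such that, for infinitely many $n$, an explicit convex network with $O(n)$ neurons, a property and equal widths satisfy*

$$lb\ge1-Cn^{-\beta}\qquad\text{and}\qquad Bel\le n^{-\beta}.$$

The proof is in Appendix B. For equal widths, the two norms in (a) differ by the factor $n^{1/4}$. In (b), the property holds with probability close to $1$ for every admissible input, yet the best set-based lower bound is close to $0$.

## 8 Future work

1. *The logarithm.* We do not know the optimal factor multiplying $\|w\|_\infty$ in Theorem 1.
2. *Practical algorithms.* The degree in Theorem 2 is very large, and the constants were not optimised. Local search over the $n$ switching points is a natural candidate for experiments.
3. *Other settings.* It remains to treat other log-concave boundary distributions, and safe sets that are unions of a few convex sets.

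## 9 Conclusions

For convex safe sets, a Gaussian p-box does not need to be covered in order to be verified. Up to an error of order $\|w\|_\infty\log2n$, one switching point per input describes the worst case, and suitable points can be found in polynomial time at fixed accuracy. Both explanations considered in [4] for the gap between sampling and set-based bounds can have an effect of constant size. Varying only the mean can miss the worst case, and Dempster-Shafer propagation can be uninformative even when carried out exactly.

## A Proofs of lemmas

*Proof (of Lemma 1).* Let $p=\gamma(K)>0$. Given $\mathbf G\in K$, the coordinate $G_i$ has the log-concave density $g_i\varphi/p$. A log-concave density on $\mathbb R$ is at most the reciprocal of its standard deviation [13, Lemma 5.5]. If $g_i$ is narrow, this standard deviation is therefore below $p^{1/4}/3$.

By Chebyshev's inequality, $G_i$ then lies with conditional probability at least $8/9$ in an interval of length $2p^{1/4}$. This interval has Gaussian measure at most $0.8\,p^{1/4}$. Four narrow profiles would give $5p/9\le0.8^4p$, which is false. □

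*Proof (of Lemma 2).* Assume $g\ne0$, and put

$$u=\sqrt{g/p},\qquad V=-\log u,\qquad\delta=\|u-1\|_{L^2(\gamma)}.$$

Then $V$ is convex and $\delta^2=2D/\sqrt p$.

We first bound a weighted variation. Let $y$ be a positive multiple of a non-zero profile, $h\in\{\omega,\psi_1\}$ and $m\ge0$. Let $t_0$ lie in the closure of every non-empty set $\{y>s\}$. Integrating over $s$ the values of $h$ at the two ends of these intervals gives

$$\int h\,|dy|=2(\sup y-m)h(t_0)+\int(y-m)\,h'\operatorname{sign}(t-t_0)\,dt.$$

Hence

$$\int h\,|dy|\le2\sup\,(y-m)_+h+\int|y-m|\,|h'|\,dt.\tag{6}$$

Let $\delta_0$ be a small absolute constant.

**Case $\delta>\delta_0$.** Here $\sqrt p\le CD$. Wideness gives $\sqrt g\le Cp^{1/4}\varphi^{-1/2}$, and (6) with $m=0$, $h=\omega$ proves (a). It also gives $g\le g^{2/3}\le C\sqrt p\,\varphi^{-2/3}$. So (6) yields $\int\psi_1|dg|\le C\sqrt p$, which proves (b) with $q_g=0$.

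**Case $\delta\le\delta_0$.** Each of $[-4,-3]$, $[-2,-1]$, $[1,2]$, $[3,4]$ contains a point where $|u-1|\le C\delta$, and thus $|V|\le C\delta$. Let $V'$ be the right derivative. By convexity, $|V|$ and $|V'|$ are at most $C_0\delta$ on $[-1,1]$, for an absolute $C_0$. We take $\delta_0\le1/C_0$. The tangent at $0$ gives

$$u(t)\le e^{C_0\delta(1+|t|)}\le e^{1+|t|}.\tag{7}$$

Thus $(u-1)_+\omega\le C\delta$. Moreover $\int|u-1||\omega'|\le C\delta$ by Cauchy-Schwarz, since $\int\omega'^2/\varphi<\infty$. By (6), $\int\omega|d\sqrt g|\le C\sqrt p\,\delta\le C\sqrt D$, which is (a).

For (b), set $V'=\pm\infty$ on the two half-lines where $u=0$, and let $b(t)=\min\big(|V'(t)|/(1+|t|),1\big)$. We claim that

$$\|b\|_{L^2(\gamma)}\le C\delta.\tag{8}$$

Let $j\le|t|<j+1$ with $j$ an integer, and $x=1/(j+1)$. By convexity, $u(t\pm x)\le u(t)e^{-b(t)}$ for one of the signs, whenever $u(t)>0$. So either $u(t)<1/2$, or $u(t)-u(t\pm x)\ge b(t)/4$. In both cases

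$$b(t)\le4\big(|u(t-x)-1|+|u(t)-1|+|u(t+x)-1|\big).$$

We have $\varphi(t)\le C\varphi(t\pm x)$, and the shifted ranges of $t$ have bounded overlap as $j$ varies. Squaring and integrating proves (8).

Let $T=\inf\{t\ge0:V'(t)>1+t\}$, so that $1\le T<\infty$. On $[0,T)$ we have $|V'|=(1+t)b$, and on $(T,\infty)$ we have $V'\ge1+T$. Define

$$q_g=-2pV'\ \text{ on }[0,T),\qquad q_g=-2p(1+T)\ \text{ on }[T,\infty),$$

and proceed symmetrically for $t<0$. This function is non-increasing and $|q_g|\le2p(1+|t|)b$. By (8) and Cauchy-Schwarz, $\|q_g\|_\omega\le Cp\delta\le C\sqrt D$.

It remains to bound $\int\psi_\kappa|dg-q_g\,dt|$. By symmetry we consider $t\ge0$. Note that $\psi_\kappa\le e\varphi$ on $[0,R]$.

- The range $t>R$ contributes at most $C\omega(R)$, because $g$ has total variation at most $2$ and $|q_g|\le2(1+t)$.
- On $[0,T)\cap[0,R]$ we have $|g'-q_g|=2p(1+t)b\,|u^2-1|\le CpR\big(b|u-1|+(u-1)^2\big)$. By (8), this contributes at most $CpR\delta^2$.
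- If $T\le R$, the range $[T,R]$ contributes at most $Cp\,\varphi(T)\big(u(T-)^2+1\big)$, since $g$ is non-increasing there. As $b\ge1/2$ on $(T,T+1]$, (8) gives $\varphi(T)\le CT\delta^2$. If $C_0\delta(1+T)\le1$, then $u(T-)\le e$ by (7). Otherwise $\varphi(T)u(T-)^2\le\varphi(T)e^{2+2T}\le C(1+T)^{-2}\le C\delta^2$. So this range also contributes at most $CpR\delta^2$.

Finally, $p\delta^2\le2D$. □

*Proof (of Lemma 3).* Let $E=F_{\mu_i}-\Phi$ and $E_0=E\,\mathbf 1_{[-1/r,1/r]}$. A bar denotes the moving average over $[t-r,t+r]$. Define $F_{\nu_i}=\Phi+\bar E_0$.

For $|x|\le r$, the value $E_0(t+x)$ vanishes unless $|t|\le1/r+r$. So (1) gives $|E_0(t+x)|\le4w_i\varphi(t)$. It follows that $|\bar E_0|\le4w_i\varphi$ and $|\bar E_0'|\le4w_i\varphi/r\le\varphi/2$. Hence $F_{\nu_i}$ is a CDF with the first two properties.

For the third, write $F_{\mu_i}-F_{\nu_i}=(E-E_0)+(E_0-\bar E_0)$. By (1) and (2),

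$$\Big|\int q\,(E-E_0)\Big|\le Cw_i\|q\|_\omega\int_{|t|>1/r}e^{-t^2/8}dt\le Cw_ir\|q\|_\omega.$$

Next, $\int q\,(E_0-\bar E_0)=\int E_0\,(q-\bar q)$, and $|q-\bar q|(t)\le q(t-r)-q(t+r)$. The absolute value of this integral is therefore at most

$$w_i\int\psi_1(t)\big(q(t-r)-q(t+r)\big)dt=w_i\int q(t)\big(\psi_1(t+r)-\psi_1(t-r)\big)dt\le Cw_ir\|q\|_\omega.\qquad□$$

*Proof (of Lemma 4).* Let $Q$ be a primitive of $q$. It is concave. By (2) and Fubini's theorem, $\langle q,\mu-\mu'\rangle=\int Q\,d(\mu-\mu')$ for $\mu,\mu'\in\mathcal X_i$.

On $[x-w_i,x+w_i]$, the function $Q$ is largest at the point nearest to its mode $a\in[-\infty,\infty]$. So the distribution pinched at $a$ maximises $\int Q\,d\mu$ over $\mathcal X_i$. On the same interval $Q$ is smallest at an endpoint, and $Q(x+w_i)-Q(x-w_i)$ is non-increasing in $x$. So the minimum over $\mathcal X_i$ is attained by the distribution opened where this difference changes sign.

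Move the switching point to a neighbouring grid point, and let $J$ be the interval between the two. The integral changes by at most $2w_i\int_J|q|\psi_1$ in the pinched case, and by at most $\int_J|Q(x+w_i)-Q(x-w_i)|\,d\gamma$ in the opened case. By (2), both are at most $Cw_i\|q\|_\omega\int_Je^{-t^2/8}dt$. By the choice of the grid, the last integral is at most $\sqrt{8\pi}/k$. □

*Proof (of Lemma 5).* The indicator of $S$ is a pointwise limit of indicators of bounded open convex sets. As there are finitely many candidates $\mu$, it suffices to treat such a set $K$. Put

$$R=3\sqrt{\log2n},\qquad\eta=\|\zeta\|_2+C_1\|w\|_\infty\log2n,$$

with $C_1$ a large absolute constant. We may assume $\eta\le1$. Then $\omega(R)\le1/n$ and $w_iR\le4\eta/C_1\le1$. By (1), each $F\in\mathcal F_i$ satisfies $|F-F_{\nu_i}|\le5w_i\psi_{w_i}$.

*The potential.* We choose the $\mu_i$ one at a time. Let $I$ be the set of indices not yet treated. Form a random section of $K$ by the following independent operations:

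- each coordinate $j\notin I$ is fixed to a sample of $\mu_j$;
- each coordinate $j\in I$ is left free with probability $1/2$, and is otherwise fixed to a sample of the law $2\nu_j-\gamma$.

Let $M$ be the Gaussian measure of the section in the free coordinates, or the indicator of $K$ if none is free. Put $\Theta=\mathbb E[\sigma M-\eta\sqrt M]$. Initially $\mathbb EM=\nu(K)$, and at the end $\mathbb EM=\mu(K)$. It therefore suffices to show that $\Theta$ decreases by at most $C\eta$ in total.

*Choice of the next index.* For $i\in I$, let $g_i(t)$ be the value of $M$ when coordinate $i$ is instead fixed to $t$. This random profile is independent of the operation performed on coordinate $i$. When $i$ is free, it is the $i$-th profile of the section. Lemma 1 gives $\sum_{i\in I}\frac12\mathbb P(g_i\text{ is narrow})\le3$. Choose $i$ such that $g=g_i$ is narrow with probability at most $6/|I|$.

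*Choice of the distribution.* Let $W$ be the event that $g$ is wide. The construction of $q_g$ is measurable, and $q=\mathbb E[q_g\mathbf 1_W]$ is a slope with $\|q\|_\omega\le C\,\mathbb E[\sqrt D\,\mathbf 1_W]$. Let $\mu_i\in\mathcal F_i$ be given by the hypothesis for this $q$. Both $i$ and $\mu_i$ are deterministic.

*The increment.* Before the replacement, the conditional means of $M$ and $\sqrt M$ given $g$ are $\int g\,d\nu_i$ and $\int\sqrt g\,d\nu_i+D/2$. So $\Theta$ changes by

$$\Delta=\mathbb E\Big[\sigma\int g\,d(\mu_i-\nu_i)-\eta\int\sqrt g\,d(\mu_i-\nu_i)+\frac{\eta D}2\Big].$$

Outside $W$, the bracket is at least $-Cw_i$, by (3) and because profiles have total variation at most $2$. On $W$, by (3) and Lemma 2, it is at least

$$\sigma\langle q_g,\mu_i-\nu_i\rangle-Cw_i(RD+1/n)-C\eta w_i\sqrt D+\eta D/2.$$

For $C_1$ large enough, $Cw_iR\le\eta/4$. Taking expectations and then minimising over $D$, we obtain

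$$\Delta\ge\mathbb E\Big[\Big(\frac{\eta D}4-C(\zeta_i+\eta w_i)\sqrt D\Big)\mathbf 1_W\Big]-\frac{Cw_i}{|I|}\ge-C\Big(\frac{\zeta_i^2}\eta+\eta w_i^2+\frac{w_i}{|I|}\Big).$$

Over the $n$ steps, $|I|$ takes the values $n,\dots,1$. The increments therefore sum to at least $-C\eta$. □

## B Proof of Theorem 3

**Width of the exact interval.** For $S=\{\sum_iw_ix_i\le0\}$, the boundary Gaussians give $ub-lb\ge2\Phi(\|w\|_2)-1$.

For the converse, assume $\eta:=\|w\|_2\le1$ and fix $\mu_i\in\mathcal X_i$. Let $\mu_I$ be the product over $i\in I$. We show by induction on $|I|$ that every bounded open convex $K\subset\mathbb R^I$ satisfies

$$|\mu_I(K)-\gamma(K)|\le\eta\sqrt{\gamma(K)}+\frac{C_2}\eta\sum_{i\in I}w_i^2+3\|w\|_\infty.$$

For $|I|\le3$, replace the coordinates one at a time. Lines meet $K$ in intervals, so each replacement costs at most $2\sup|F_{\mu_i}-\Phi|\le w_i$.

For $|I|\ge4$, Lemma 1 provides a wide profile $g=g_i$. Apply the induction hypothesis to the sections at $x_i=t$, and integrate against $\mu_i$. It remains to note that, by (3), Lemma 2(a) and $|dg|\le2|d\sqrt g|$,

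$$\Big|\int g\,d(\mu_i-\gamma)\Big|+\eta\int\sqrt g\,d\mu_i\le\eta\sqrt p-\eta D+Cw_i\sqrt D\le\eta\sqrt p+\frac{C_2w_i^2}\eta.$$

This completes the induction. Passing to the limit from $K$ to $S$ gives $|\mu(S)-\gamma(S)|\le C\|w\|_2$.

**Upper bound on $Pl-Bel$.** Let $s$ be the unit vector proportional to $(w_i^{1/3})_i$, and let $\tau=\|s\|_4$. A direct computation gives

$$\sum_iw_is_i=\tau\|w\|_{4/3},\qquad h:=\Big(\sum_iw_i^2/s_i^2\Big)^{1/2}=\|w\|_{4/3}/\tau.$$

Nazarov's theorem [14] states that the density of $\mathcal N(0,\Lambda^{-1})$ has integral at most $C\|\Lambda\|_{HS}^{1/2}$ over the boundary of any convex set. In the coordinates $y_i=x_i/s_i$ we have $\Lambda=\operatorname{diag}(s_i^2)$, so this bound is $C\tau$.

If $\mathbf G+B$ meets $S$ without being contained in it, then $\mathbf G$ lies within distance $h$ of $\partial S$ in these coordinates. Inner and outer parallel sets of $S$ are convex. The coarea formula therefore gives $Pl-Bel\le Ch\tau=C\|w\|_{4/3}$.

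**Lower bound on $Pl-Bel$.** We adapt the random polytope of [14]. Let $N=\lceil e^{1/\tau^2}\rceil$, let $\xi^1,\dots,\xi^N$ be standard Gaussian vectors, independent of each other and of $\mathbf G$, and put

$$f(\mathbf x)=\max_j\Big|\sum_is_i\xi_i^jx_i\Big|.$$

Then $f(\mathbf G)=LZ$, where $L=\|(s_iG_i)_i\|_2$ and $Z$ is an independent maximum of $N$ absolute values of independent standard Gaussians. We have $\mathbb EZ^2\le C\log N$ and $\operatorname{Var}Z\le C/\log N$ [3]. Also $\mathbb E(L-1)^2\le\mathbb E(L^2-1)^2=2\tau^4$. Hence $\mathbb E(f(\mathbf G)-\mathbb EZ)^2\le C\tau^2$.

Let $\xi$ be the vector attaining the maximum at $\mathbf G$. Then

$$\max_{\mathbf G+B}f\ge f(\mathbf G)+\sum_iw_is_i|\xi_i|.$$

Given $\mathbf G$, put $\theta_i=s_iG_i/L$. Then $\xi_i$ has the law of $\pm\theta_iZ+\sqrt{1-\theta_i^2}\,G'$, with an independent sign and an independent standard Gaussian $G'$. As $Z$ stochastically dominates $|G|$, we get $\mathbb P(|\xi_i|\le0.1)\le\mathbb P(|G|\le0.1)\le0.08$.

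By the inequalities of Markov and Chebyshev, with probability at least $1/2$ we have both

$$\sum_iw_is_i|\xi_i|\ge d:=\tau\|w\|_{4/3}/20\qquad\text{and}\qquad|f(\mathbf G)-\mathbb EZ|\le C\tau.$$

Draw $v$ uniformly from $[\mathbb EZ-C\tau,\ \mathbb EZ+C\tau+d]$. The event $f(\mathbf G)\le v<\max_{\mathbf G+B}f$ has probability at least $d/(4C\tau+2d)$. For some fixed $\xi^1,\dots,\xi^N$ and $v$, the set $S=\{f\le v\}$ thus satisfies $Pl-Bel\ge c\min(1,\|w\|_{4/3})$. This proves (a).

**An explicit network.** We use a recursion of the kind studied for hierarchical polymers [7], with a rotation at each level. Let $m$ be a large absolute constant and $f_0(x)=x$. Split the input of $f_{\ell+1}$ into $2m$ blocks $\mathbf x^1,\mathbf y^1,\dots,\mathbf x^m,\mathbf y^m$, and put

$$f_{\ell+1}=\max_{\sigma=\pm1}\ \frac1{\sqrt m}\sum_{j=1}^mf_\ell\Big(\frac{\mathbf x^j+\sigma\mathbf y^j}{\sqrt2}\Big).$$

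The function $f_\ell$ has $n=(2m)^\ell$ inputs. It consists of a linear layer followed by a tree of sums and maxima, so it is a ReLU network with $O(n)$ neurons. By induction it is a maximum of linear forms with all coefficients $\pm n^{-1/2}$. For equal widths, it follows that $\max_{\mathbf x+B}f_\ell=f_\ell(\mathbf x)+\|w\|_2$.

We claim that $f_\ell(\mathbf G)$ has variance at most $(3/4)^\ell$ and kurtosis at most $512$. This holds for $\ell=0$. In the recursion, the $2m$ values of $f_\ell$ are independent and identically distributed. Let $Y,Y'$ be the two sums, centred and scaled to variance $1$. For $m\ge512$ we have $\mathbb EY^4\le4$.

By the Berry-Esseen theorem and this moment bound, $\operatorname{Var}\max(Y,Y')$ tends to the Gaussian value $1-1/\pi$ as $m\to\infty$, uniformly over summands of kurtosis at most $512$. Fix $m$ so that this variance lies in $[1/2,3/4]$. The fourth central moment of the maximum is at most $16(\mathbb EY^4+\mathbb EY'^4)\le128$. Its kurtosis is thus at most $512$, which proves the claim.

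Define $\beta>0$ by $(2m)^{-3\beta}=3/4$, so that $\operatorname{Var}f_\ell(\mathbf G)\le n^{-3\beta}$. Take equal widths with $\|w\|_2=2n^{-\beta}$, and $S=\{f_\ell\le\mathbb Ef_\ell(\mathbf G)+n^{-\beta}\}$. By Chebyshev's inequality,

$$\gamma(S)\ge1-n^{-\beta},\qquad Bel=\mathbb P\big(f_\ell(\mathbf G)\le\mathbb Ef_\ell(\mathbf G)-n^{-\beta}\big)\le n^{-\beta}.$$

Finally, part (a) gives $lb\ge\gamma(S)-C\|w\|_2\ge1-Cn^{-\beta}$. □
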